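# A SHORT PROOF OF ADAPTIVE POSTERIOR CONTRACTION FOR CONDITIONAL DISCRETE-CONTINUOUS DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Norets and Pelenis on adaptive posterior contraction for covariate dependent normal mixtures with discrete and continuous data. We construct one mixture, with means on a lattice, that is close to the truth in Kullback-Leibler divergence. A Lipschitz bound on the log likelihood then controls both the numerator and the denominator of the posterior. No approximation or contraction theorem is quoted. Several of the original assumptions turn out to be unnecessary, and the log factor improves. We also make explicit a compatibility condition used in the original proof and show that the theorem fails without it.

*Keywords and phrases:* Bayesian nonparametrics, posterior contraction, conditional distributions, normal mixtures, anisotropic smoothness, Poisson summation.

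## 1. Introduction

In this paper, we simplify the proof of the main result, Theorem 3.1, of Norets and Pelenis (2022a), hereafter NP. Their model represents discrete variables by latent continuous ones and obtains a conditional distribution from a mixture of normals. Their theorem says that the posterior attains the optimal rate up to a log factor, although the prior depends neither on the smoothness of the truth nor on the sizes of the discrete supports.

The existing proof is spread over several papers. It bounds a conditional Hellinger distance by a joint one, following Norets and Pati (2017). It imports a joint approximation from Norets and Pelenis (2022b), which rests on Shen, Tokdar, and Ghosal (2013) and on the moment matching and Dirichlet small ball estimates of Ghosal and van der Vaart (2001, 2007). Case by case bounds on conditional density ratios then convert the Hellinger bound into two Kullback-Leibler moment bounds. A separate entropy calculation completes the conditions of Ghosal, Ghosh, and van der Vaart (2000). We know of no other proof of the theorem.

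Three observations replace this chain.

1. **One good parameter value is enough.** The conditional model is unchanged when all weights are rescaled, so the Dirichlet weights can be replaced by independent Gamma variables. In the log weights, means and log scales, the log likelihood has a Lipschitz constant polynomial in $n$. The prior mass and the entropy both follow from this fact.
2. **Only the first Kullback-Leibler moment is needed at that value.** It passes from latent to observed variables, and from joint to conditional distributions, by the data processing inequality and the chain rule. No lower bounds on conditional density ratios are required.
3. **A Kullback-Leibler bound needs only a lower bound on the mixture and an upper bound on its mass.** We may therefore take the positive part of a signed mixing density. Poisson summation then moves the mixing measure to a lattice with a uniformly small relative error, so moment matching is not needed.

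Beyond calculus, we use only the textbook facts just named and the standard inequalities between total variation, Hellinger and Kullback-Leibler distances.

One point about the statement needs care. NP introduce an auxiliary joint distribution and require its conditional distribution to be the true one. Their construction ensures this given the *latent* covariates, while their proof uses it given the *observed* covariates. We state the latter requirement as (4.5). Proposition A.5 shows that the theorem is false if (4.5) is omitted, and gives a rate that holds without it.

Several ingredients have earlier sources. The auxiliary distribution and the control of relative changes in the mixing weights come from Norets and Pati (2017). Narrow components for unsmoothed discrete coordinates come from Norets and Pelenis (2022b). The iterated bias correction in Lemma A.2 is that of Kruijer, Rousseau, and van der Vaart (2010), who build on Rousseau (2010). They and Shen et al. (2013) also split the space according to the relative size of the derivatives. Replacing a Gaussian by a lattice of narrower ones is known in approximation theory (Maz'ya and Schmidt (1996); Beylkin, Monzón, and Satkauskas (2016), Theorem 2.1) and in lattice cryptography (Regev (2009)). Grids with signed weights are used for posterior rates by de Jonge and van Zanten (2010) and Naulet and Rousseau (2017). Our bound on the numerator is the bracketing argument of Wong and Shen (1995) and Barron, Schervish, and Wasserman (1999). For a different, polynomial, prior on conditional densities, Norets and Petterson (2026) obtain rates without a log factor.

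Sections 2 and 3 give the setting and the theorem, Section 4 the assumptions, and Section 5 the proof. The four lemmas it uses are proved in the Appendix.

## 2. Data Generating Process

An observation consists of a response $(y,x)$ and covariates $(z,w)$. The parts $x\in\mathbb R^{d_x}$ and $w\in\mathbb R^{d_w}$ are continuous. The parts $y$ and $z$ are discrete, of dimensions $d_y$ and $d_z$, and $d=d_y+d_z+d_x+d_w$.

Discrete coordinate $i\le d_y+d_z$ takes the values $(l-1/2)/N_i$, $l=1,\dots,N_i$, where $N_i\ge2$ may depend on $n$. The $l$th value has the cell $((l-1)/N_i,\,l/N_i]$, except that the first and last cells are extended to half-lines. Products of cells are denoted by $A_y$ and $A_z$. The data $O^n=(O_1,\dots,O_n)$ are independent draws from

$$p_0(y,x,z,w)=\int_{A_y\times A_z}f_0(\tilde y,x|\tilde z,w)\,g_0(\tilde z,w)\,d\tilde y\,d\tilde z, \tag{2.1}$$

where $f_0$ is a conditional density and $g_0$ is a density. We write $P_0$ and $E_0$ for the corresponding law and expectation.

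Written without arguments, $p_0$ and $p$ denote conditional densities of $(y,x)$ given $(z,w)$. Let $\lambda$ have density $p_0(z,w)$ with respect to counting measure in $(y,z)$ and Lebesgue measure in $(x,w)$. The loss is
$$d_{TV}(p,p_0)=\int|p-p_0|\,d\lambda .$$

Fix $\beta_1,\dots,\beta_d>0$ and put $\langle k\rangle=\sum_i k_i/\beta_i$ for a multi-index $k$. We use the smoothness class of NP.

**Definition 2.1.** *A function $f$ is anisotropic Hölder with envelope $L$ if, whenever $\langle k\rangle<1$, the mixed derivative $D^kf$ exists and*
$$|D^kf(u+\Delta)-D^kf(u)|\le L(u,\Delta)\sum_j|\Delta_j|^{\beta_j(1-\langle k\rangle)} \tag{2.2}$$
*for all $u$ and all $\Delta$ supported on $\{j:\langle k\rangle+1/\beta_j\ge1\}$.*

Let $\mathcal A$ be the family of subsets of $\{1,\dots,d_y+d_z\}$. For $J\in\mathcal A$, put
$$J^c=\{1,\dots,d\}\setminus J,\qquad d_{J^c}=|J^c|,\qquad N_J=\prod_{i\in J}N_i,\qquad \frac1{\beta_{J^c}}=\sum_{i\in J^c}\frac1{\beta_i}.$$
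If $J^c=\emptyset$, we read $1/\beta_{J^c}=0$ and $\beta_{J^c}/(2\beta_{J^c}+1)=1/2$.

## 3. Model and Main Result on Posterior Concentration

Let $\phi(\cdot;\mu,\sigma)$ be the normal density with mean $\mu$ and independent coordinates with standard deviations $\sigma_i$. The model is

$$p(y,x|z,w;\theta,m)=\frac{\sum_{j=1}^m\alpha_j\int_{A_y\times A_z}\phi(\tilde y,\tilde z,x,w;\mu_j,\sigma)\,d\tilde y\,d\tilde z}{\sum_{j=1}^m\alpha_j\int_{A_z}\phi(\tilde z,w;\mu_j^{z,w},\sigma^{z,w})\,d\tilde z}, \tag{3.1}$$

where $\theta=(\alpha,\mu,\sigma)$ and the superscripts select the covariate coordinates.

The constants $\tau,\tau_1,\tau_2$ are introduced in Section 4. Let $\kappa_J=\max\{1,\tau_1,\tau_2/\tau\}$ if $J^c\ne\emptyset$, and $\kappa_J=\max\{1,\tau_1\}$ otherwise. Define
$$t_J^\star=\frac{d_{J^c}(1/2+1/\tau)+1/(2\beta_{J^c})+\kappa_J}{2+1/\beta_{J^c}}.$$

**Theorem 3.1.** *Let the assumptions of Section 4 hold for every $J\in\mathcal A$. Take $t_J>t_J^\star+\max\{0,(1-\tau_1)/2\}$ and*
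$$\epsilon_n=\min_{J\in\mathcal A}\left[\frac{N_J}{n}\right]^{\beta_{J^c}/(2\beta_{J^c}+1)}(\log n)^{t_J}.$$
*Then, for some constant $\bar M$,*
$$\Pi\big(d_{TV}(p,p_0)>\bar M\epsilon_n\,\big|\,O^n\big)\to0\quad\text{in }P_0^n\text{-probability}. \tag{3.2}$$

In place of $t_J^\star$, NP have
$$t_{J0}=t_J^\star+\frac{d_{J^c}+1/\beta_{J^c}}{2(2+1/\beta_{J^c})}.$$
Every exponent allowed in their theorem is therefore allowed here.

## 4. Technical Assumptions

### 4.1. Assumptions on Prior

The prior is that of NP. All constants below are positive, except that $\tau_1\ge0$. The number of components satisfies
$$\Pi(m=i)\propto\exp\{-a_{10}\,i(\log i)^{\tau_1}\},\qquad i\ge2. \tag{4.1}$$
Given $m$, the vector $\alpha$ is Dirichlet$(a/m,\dots,a/m)$. The $\sigma_i$ and $\mu_{ji}$ are independent of each other and of $(m,\alpha)$; for the scales, NP leave this implicit. For large $u$,
$$\Pi(\sigma_i^{-2}\ge u)\le a_1e^{-a_2u^{a_3}},\qquad \Pi(\sigma_i^{-2}<1/u)\le a_4u^{-a_5},\qquad \Pi(|\mu_{ji}|>u)\le e^{-a_{13}u^{\tau_3}}. \tag{4.2}$$
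For $u>0$ and $t\in(0,1)$,
$$\Pi\big(u<\sigma_i^{-2}<u(1+t)\big)\ge a_6u^{a_7}t^{a_8}e^{-a_9\sqrt u}. \tag{4.3}$$
The density of $\mu_{ji}$ at $u\in\mathbb R$ is at least
$$a_{11}\exp(-a_{12}|u|^{\tau_2}). \tag{4.4}$$

### 4.2. Assumptions on the Data Generating Process

Fix $J\in\mathcal A$. None of the constants below depends on $n$.

**Assumption 4.1.** *There are a density $\bar g_0$ and a constant $\eta$ with $g_0\le\eta\bar g_0$. The distribution $\bar p_0$ obtained from (2.1) with $\bar g_0$ in place of $g_0$ satisfies*
$$\bar p_0(y,x|z,w)=p_0(y,x|z,w)\qquad\lambda\text{-almost everywhere}. \tag{4.5}$$

NP use (4.5) in the last equality in the proof of their Lemma 8.1 and in the first display in the proof of their Theorem 7.2. It is automatic if there are no discrete covariates, if $\bar g_0=g_0$, or if $g_0/\bar g_0$ does not vary with $\tilde z$ inside a cell.

Draw a latent vector from $f_0\bar g_0$. Let $\ell$ be the discretized value of its coordinates in $J$, and let $\tilde x\in\mathbb R^{d_{J^c}}$ collect the other coordinates, not discretized. Write $\pi_\ell$ for the probability of $\ell$ and $\bar f_\ell$ for the density of $\tilde x$ given $\ell$. When $J^c\neq\emptyset$, the next three assumptions are imposed on every $f=\bar f_\ell$ with $\pi_\ell>0$, with common constants.

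**Assumption 4.2.** *$f(\tilde x)\le\bar f\exp(-b\|\tilde x\|^\tau)$ for some $\bar f,b,\tau>0$.*

**Assumption 4.3.** *$f$ satisfies Definition 2.1 with coefficients $(\beta_i)_{i\in J^c}$ and envelope $L(\tilde x,\Delta)=\tilde L(\tilde x)e^{\tau_0\|\Delta\|^2}$, $\tau_0\ge0$.*

**Assumption 4.4.** *$\int_{\{f>0\}}R^2f\le\bar F<\infty$, where*
$$R=\max\Big\{\tilde L/f,\ \max_{0<\langle k\rangle<1}|D^kf/f|^{1/\langle k\rangle}\Big\}.$$

**Assumption 4.5.** *$N_J=o(n^{1-\nu})$ for some $\nu>0$.*

Assumptions 4.2–4.5 follow from NP's Assumptions 6.2–6.4 and 6.7, which ask for a moment of $R$ of order above two. We do not need their Assumptions 6.5 and 6.6.

We also drop their condition (6.10), $\tilde L(\tilde x+\Delta)\le\tilde L(\tilde x)e^{\tau_0\|\Delta\|^2}$. Applied along many small steps, it forces $\tilde L$ to be constant, and the moment condition then excludes every everywhere positive density. Without it, the standard normal density is covered, with $\tilde L(\tilde x)=Ce^{-\|\tilde x\|^2/3}$.

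## 5. Proofs and Intermediate Results

Throughout, $n$ is sufficiently large. The positive constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$, $m$, $\ell$ or the $N_i$. We write $\mathrm{KL}(f,q)=\int f\log(f/q)$.

Fix $J$, put $s=d_{J^c}$, and define
$$\tilde\epsilon_n=(N_J/n)^{\beta_{J^c}/(2\beta_{J^c}+1)}(\log n)^{t_J^\star},\qquad \delta=\tilde\epsilon_n/\sqrt{\log n}.$$
The exponent $t_J^\star$ is chosen so that
$$n\tilde\epsilon_n^2=N_J\,\delta^{-1/\beta_{J^c}}(\log n)^{s(1/2+1/\tau)+\kappa_J}. \tag{5.1}$$
Assumption 4.5 and (5.1) give $n^{-1/2}\le\delta\le n^{-c}$.

**Theorem 5.1.** *If the assumptions of Section 4 hold for this $J$ and $t_J$ is as in Theorem 3.1, then (3.2) holds with $\epsilon_n=\tilde\epsilon_n(\log n)^{t_J-t_J^\star}$.*

Since $\mathcal A$ is finite, Theorem 3.1 follows by a union bound with the largest of the constants $\bar M$.

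### 5.1. Proof of Theorem 5.1

*Coordinates.* Given $m$, write $\alpha_j=e^{\omega_j}/\sum_le^{\omega_l}$, where the $e^{\omega_j}$ are independent Gamma$(a/m,1)$ variables. The normalizing sum cancels in (3.1). Thus $p$ is a function $p_\vartheta$ of $\vartheta=(\omega,\mu,\log\sigma)$, whose $m(d+1)+d$ coordinates are independent given $m$. The density of $\omega_j$ at $u$ is
$$\frac{\exp(au/m-e^u)}{\Gamma(a/m)}\asymp\frac{\exp(au/m-e^u)}{m}. \tag{5.2}$$

Put $\zeta=\max\{2,1/\tau_3,1/(2a_3)\}$ and $\rho_n=n^{-4\zeta-4}$, and let
$$\Theta_m=\{\vartheta:\|\vartheta\|_\infty\le n^\zeta,\ \min_i\sigma_i\ge n^{-\zeta}\},\qquad \mathcal E_n=\{(y,x,z,w):\|(x,w)\|_\infty\le n\}.$$
By Assumptions 4.1 and 4.2, all $n$ observations lie in $\mathcal E_n$ with probability tending to one. Lemma A.4 shows that
$$|\log(p_\vartheta/p_{\vartheta'})|\le n^{-3}\ \text{ on }\mathcal E_n\qquad\text{if }\vartheta,\vartheta'\in\Theta_m,\ \|\vartheta-\vartheta'\|_\infty\le\rho_n. \tag{5.3}$$

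*Brackets.* Let $r_n=c_0\,n\epsilon_n^2(\log n)^{-\max\{0,1-\tau_1\}}$, with $c_0\in(0,1]$ small. The condition on $t_J$ gives $r_n/(n\tilde\epsilon_n^2)\to\infty$.

We claim that there are a set $\mathcal F_n$ with $\Pi(\mathcal F_n^c)\lesssim e^{-2r_n}$ and a list of at most $e^{C_1n\epsilon_n^2}$ functions with the following property. Every $p\in\mathcal F_n$ has a function $U$ in the list such that
$$U\ge p1_{\mathcal E_n},\qquad\int(U-p1_{\mathcal E_n})\,d\lambda\le n^{-2}. \tag{5.4}$$

If $s=0$, the sample space has $N_J\le n$ points. Let $\mathcal F_n$ be the whole model and round each value of $p$ up to a multiple of $n^{-3}$. This gives at most $(n^3+1)^{N_J}$ functions, and $N_J\log n\le n\epsilon_n^2$.

If $s\ge1$, let $H=\lceil n\epsilon_n^2/\log n\rceil\le n$ and $\mathcal F_n=\{p_\vartheta:m\le H,\ \vartheta\in\Theta_m\}$. For $m\le n$, (4.2) and (5.2) show that each coordinate leaves its range in $\Theta_m$ with probability at most $Ce^{-cn}$. By (5.1), $\log H\asymp\log n$. Hence
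$$\Pi(\mathcal F_n^c)\lesssim e^{-a_{10}H(\log H)^{\tau_1}}+ne^{-cn}\lesssim e^{-2r_n}.$$
Cut the sets $\Theta_m$, $m\le H$, into a total of at most $e^{CH\log n}$ boxes with sides at most $\rho_n$. Choose $\vartheta'$ in each box and put $U=\exp(n^{-3})\,p_{\vartheta'}1_{\mathcal E_n}$. Then (5.3) gives (5.4), which proves the claim.

*Numerator.* Let $\mathcal L_n(p)=\prod_{i=1}^n(p/p_0)(O_i)$. Suppose that $U$ satisfies (5.4) for some $p$ with $d_{TV}(p,p_0)>\bar M\epsilon_n$. The inequality $\int\sqrt{pp_0}\,d\lambda\le1-d_{TV}^2(p,p_0)/8$ and Cauchy-Schwarz give
$$E_0\sqrt{U/p_0}\le\int\sqrt{pp_0}\,d\lambda+\frac1n\le1-\frac{\bar M^2\epsilon_n^2}8+\frac1n.$$
By Markov's inequality for $\sqrt{\mathcal L_n(U)}$,
$$P_0^n\big(\mathcal L_n(U)>e^{-2n\epsilon_n^2}\big)\le\exp\{1+(1-\bar M^2/8)\,n\epsilon_n^2\}.$$
Take $\bar M^2>8(C_1+1)$ and sum over these $U$. With probability tending to one, $\mathcal L_n(p)\le e^{-2r_n}$ for all $p\in\mathcal F_n$ with $d_{TV}(p,p_0)>\bar M\epsilon_n$. By Fubini's theorem, $\int_{\mathcal F_n^c}\mathcal L_n\,d\Pi$ has expectation at most $\Pi(\mathcal F_n^c)$. Therefore
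$$\int_{\{d_{TV}(p,p_0)>\bar M\epsilon_n\}}\mathcal L_n\,d\Pi=O_P(e^{-2r_n}).$$
The following bound on the denominator of the posterior completes the proof.

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, if $r_n/(n\tilde\epsilon_n^2)\to\infty$, then*
$$P_0^n\Big(\int\mathcal L_n\,d\Pi\ge e^{-r_n}\Big)\to1.$$

*Proof.* *One good mixture.* Put $\sigma_i^\star=\delta^{1/\beta_i}$ for $i\in J^c$ and $\sigma_i^\star=1/(N_i\log n)$ for $i\in J$. For $s\ge1$, Lemma A.3 gives a set $V\subset\mathbb R^s$, common to all $\ell$, with
$$|V|\asymp\delta^{-1/\beta_{J^c}}(\log n)^{s(1/2+1/\tau)},\qquad\max_{v\in V}\|v\|\lesssim(\log n)^{1/\tau}.$$
It also gives densities $q_\ell=\sum_{v\in V}\alpha_{v|\ell}\,\phi(\cdot;v,\sigma^\star_{J^c})$ with $\alpha_{v|\ell}\ge n^{-2}/2$ and $\mathrm{KL}(\bar f_\ell,q_\ell)\lesssim\tilde\epsilon_n^2$. If $\pi_\ell=0$, use equal weights. If $s=0$, let $V$ be a single point and $q_\ell=\bar f_\ell=1$.

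Consider the mixture with scales $\sigma^\star$, means $(\ell,v)$, and weights
$$\alpha^\star_{\ell v}=\Big[\Big(1-\frac1n\Big)\pi_\ell+\frac1{nN_J}\Big]\alpha_{v|\ell}\ \ge\ n^{-5}.$$
It has $m^\star=N_J|V|\ge2$ components, and by (5.1),
$$m^\star(\log n)^{\kappa_J}\asymp n\tilde\epsilon_n^2=o(n). \tag{5.5}$$
Let $\vartheta^\star$ be its parameter, with $\omega^\star=\log\alpha^\star$, and put $p^\star=p_{\vartheta^\star}$.

A component centered at $(\ell,v)$ puts mass at most $2de^{-(\log n)^2/8}\le1/n$ outside the cell of $\ell$. The mixture therefore gives $(\ell,\tilde x)$ a density of at least $(1-1/n)^2\pi_\ell\,q_\ell(\tilde x)$. The divergence of $\pi_\ell\bar f_\ell(\tilde x)$ from this density is at most
$$\sum_\ell\pi_\ell\,\mathrm{KL}(\bar f_\ell,q_\ell)+C/n\lesssim\tilde\epsilon_n^2.$$

The observation is a function of $(\ell,\tilde x)$, so the data processing inequality gives the same bound for the laws of $(y,x,z,w)$. By the chain rule, that divergence is the divergence of the covariate laws plus the expected conditional divergence. With $\bar E_0$ denoting expectation under the auxiliary joint distribution, we get
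$$\bar E_0\log(\bar p_0/p^\star)\lesssim\tilde\epsilon_n^2. \tag{5.6}$$
The conditional divergence is nonnegative at each $(z,w)$, so Assumption 4.1 yields
$$E_0\log(p_0/p^\star)\le\eta\,\bar E_0\log(\bar p_0/p^\star)\lesssim\tilde\epsilon_n^2. \tag{5.7}$$

Since $\mathcal L_n(p^\star)$ has mean at most one, so does the positive part of its logarithm. By (5.7), the negative part has mean at most $1+Cn\tilde\epsilon_n^2$. Markov's inequality gives $\mathcal L_n(p^\star)\ge e^{-r_n/2}$ with probability tending to one.

*A box around it.* Let $S=\{m=m^\star,\ \|\vartheta-\vartheta^\star\|_\infty\le\rho_n\}$. We have $1\le1/\sigma_i^\star\le m^\star\log n\le n$. Together with the bounds on the weights and means, this gives $S\subset\Theta_{m^\star}$. The probability $\Pi(S)$ is a product of the following factors.

- By (4.1), the event $m=m^\star$ contributes at least $\exp\{-Cm^\star(\log n)^{\tau_1}\}$.
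- By (5.2), each log weight contributes at least $n^{-C}$.
- By (4.4), each coordinate of a mean contributes at least $\exp\{-C(\log n)^{\kappa_J}\}$. When $s=0$, this uses that the means $\ell$ lie in the unit cube.
- By (4.3) with $t=\rho_n$, each scale contributes at least $n^{-C}\exp(-a_9m^\star\log n)$.

Thus (5.5) gives $\Pi(S)\ge e^{-Cn\tilde\epsilon_n^2}$. By (5.3), with probability tending to one,
$$\int\mathcal L_n\,d\Pi\ge e^{-1}\mathcal L_n(p^\star)\,\Pi(S)\ge e^{-r_n}.\qquad\square$$

## 6. Conclusions and Future Work

The adaptive rate follows from one lattice mixture and one Lipschitz estimate. The argument bypasses the second moment bound in NP's Theorem 7.2 and does not reprove it. It leaves open the best power of $\log n$ for this prior.

## References

BARRON, A., M. J. SCHERVISH, AND L. WASSERMAN (1999): "The consistency of posterior distributions in nonparametric problems," *Annals of Statistics*, 27, 536–561.

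BEYLKIN, G., L. MONZÓN, AND I. SATKAUSKAS (2016): "On computing distributions of products of random variables via Gaussian multiresolution analysis," arXiv:1611.08580.

DE JONGE, R. AND J. H. VAN ZANTEN (2010): "Adaptive nonparametric Bayesian inference using location-scale mixture priors," *Annals of Statistics*, 38, 3300–3320.

GHOSAL, S., J. K. GHOSH, AND A. W. VAN DER VAART (2000): "Convergence rates of posterior distributions," *Annals of Statistics*, 28, 500–531.

GHOSAL, S. AND A. W. VAN DER VAART (2001): "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities," *Annals of Statistics*, 29, 1233–1263.

——— (2007): "Posterior convergence rates of Dirichlet mixtures at smooth densities," *Annals of Statistics*, 35, 697–723.

KRUIJER, W., J. ROUSSEAU, AND A. VAN DER VAART (2010): "Adaptive Bayesian density estimation with location-scale mixtures," *Electronic Journal of Statistics*, 4, 1225–1257.

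MAZ'YA, V. AND G. SCHMIDT (1996): "On approximate approximations using Gaussian kernels," *IMA Journal of Numerical Analysis*, 16, 13–29.

NAULET, Z. AND J. ROUSSEAU (2017): "Posterior concentration rates for mixtures of normals in random design regression," *Electronic Journal of Statistics*, 11, 4065–4102.

NORETS, A. AND D. PATI (2017): "Adaptive Bayesian estimation of conditional densities," *Econometric Theory*, 33, 980–1012.

NORETS, A. AND J. PELENIS (2022a): "Adaptive Bayesian estimation of conditional discrete-continuous distributions with an application to stock market trading activity," *Journal of Econometrics*, 230, 62–82. Our numbering and comments refer to the authors' manuscript.

——— (2022b): "Adaptive Bayesian estimation of discrete-continuous distributions under smoothness and sparsity," *Econometrica*, 90, 1355–1377.

NORETS, A. AND M. S. PETTERSON (2026): "Adaptive Bayesian estimation of conditional densities based on orthogonal polynomials," arXiv:2610.39177.

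REGEV, O. (2009): "On lattices, learning with errors, random linear codes, and cryptography," *Journal of the ACM*, 56, Article 34.

ROUSSEAU, J. (2010): "Rates of convergence for the posterior distributions of mixtures of betas and adaptive nonparametric estimation of the density," *Annals of Statistics*, 38, 146–180.

SHEN, W., S. T. TOKDAR, AND S. GHOSAL (2013): "Adaptive Bayesian multivariate density estimation with Dirichlet mixtures," *Biometrika*, 100, 623–640.

WONG, W. H. AND X. SHEN (1995): "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs," *Annals of Statistics*, 23, 339–362.

## Appendix

In Lemmas A.1–A.3, $s\ge1$ and $f$ is a density on $\mathbb R^s$ satisfying Assumptions 4.2–4.4. We write $x$ for $\tilde x$, relabel the coordinates in $J^c$ as $1,\dots,s$, and put $\sigma_i=\delta^{1/\beta_i}$ and $\beta_{\min}=\min_{i\le s}\beta_i$.

Let $B=[-T_n,T_n]^s$, where $T_n=T(\log n)^{1/\tau}$. By Assumption 4.2, we can fix $T$ so large that
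$$\int_{B^c}(1+\|x\|^2)f(x)\,dx\le n^{-1-1/\beta_{\min}}. \tag{A.1}$$
Let $K$ denote convolution with $\phi(\cdot;0,\sqrt2\sigma)$.

**Lemma A.1.** *Let $P_x(\Delta)=\sum_{\langle k\rangle<1}D^kf(x)\Delta^k/k!$. Then*
$$|f(x+\Delta)-P_x(\Delta)|\le C\tilde L(x)\,e^{\tau_0\|\Delta\|^2}\max_i|\Delta_i|^{\beta_i}.$$

*Proof.* Put $F(u)=f(x+u)-P_x(u)$, $M=\tilde L(x)e^{\tau_0\|\Delta\|^2}$ and $\varrho=\max_i|\Delta_i|^{\beta_i}$. We show by downward induction on $\sum_ik_i$ that
$$|D^kF(u)|\le CM\varrho^{1-\langle k\rangle}\qquad\text{if }\langle k\rangle<1\text{ and }|u_i|\le|\Delta_i|\text{ for all }i.$$

Let $u'$ agree with $u$ in the coordinates $j$ with $\langle k\rangle+1/\beta_j\ge1$ and vanish in the others. The polynomial $D^kP_x$ does not depend on the former coordinates. Hence $D^kF(u')=D^kf(x+u')-D^kf(x)$, which satisfies the bound by (2.2).

Now move from $u'$ to $u$ through the remaining coordinates, if any, one at a time. By the mean value theorem and the induction hypothesis, the move in coordinate $j$ changes $D^kF$ by at most $\varrho^{1/\beta_j}\cdot CM\varrho^{1-\langle k\rangle-1/\beta_j}$. This completes the induction, and $k=0$ gives the lemma. $\square$

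**Lemma A.2.** *There are a function $h\ge0$ and a set $G\subset B$ such that*
$$\int h\le1+C\delta^2,\qquad\int_{G^c}f\le C\delta^2,\qquad\int_Gf\log\frac f{Kh}\le C\delta^2.$$

*Proof.* Let $r=\lceil\max_i\beta_i\rceil$ and let $\xi$ be standard normal in $\mathbb R^s$. For $0\le j\le r$, put $Z_j=\sqrt{2j}\,(\sigma_i\xi_i)_{i\le s}$, so that $K^jf(x)=Ef(x+Z_j)$. At any $x$ with $f(x)>0$,
$$|f(x+Z_j)-P_x(Z_j)|\le\delta R(x)\,f(x)\,\Xi, \tag{A.2}$$
$$|f(x+Z_j)-f(x)|\le(\delta R(x))^{1/r}f(x)\,\Xi\qquad\text{if }\delta R(x)\le1, \tag{A.3}$$
where $\Xi=C\exp\{\|\xi\|^2/(8r)\}$ has a finite moment of order $2r$. The first bound follows from Lemma A.1, since $\max_i\sigma_i\to0$. For the second, add the nonconstant terms of $P_x$, using $|D^kf|\,\sigma^k\le(\delta R)^{\langle k\rangle}f$ and $\langle k\rangle\ge1/r$.

Define
$$h_0=\sum_{j=0}^{r-1}(I-K)^jf,\qquad g=-(I-K)^rf.$$
Then $Kh_0=f+g$, $\int h_0=1$ and $\int g=0$.

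The operator $I-K$ lowers the degree of a polynomial, and $P_x$ has degree less than $r$. So $(I-K)^rP_x=0$, and (A.2) gives $|g|\le C\delta Rf$ on $\{f>0\}$. Next, $h_0$ is a fixed linear combination of the $K^jf$ whose coefficients sum to one. So (A.3) gives $|h_0-f|\le C(\delta R)^{1/r}f$ where $f>0$ and $\delta R\le1$. For a small constant $c$, it follows that $h_0\ge0$ and $|g|\le f/2$ on
$$G=\{x\in B:f(x)>0,\ \delta R(x)\le c\}.$$

Assumption 4.4 and (A.1) give $\int_{G^c}f\lesssim\delta^2$. The same bound holds for each $K^jf$, $j\le r$. Indeed, splitting according to whether $f(x)\le2f(x+Z_j)$,
$$\int_{G^c}K^jf=E\int f(x)\,1\{x+Z_j\notin G\}\,dx\le2\int_{G^c}f+\int f(x)\Pr\{f(x+Z_j)<f(x)/2\}\,dx.$$
The last probability is at most $C(\delta R(x))^2$. This is trivial if $\delta R(x)>1$, and otherwise follows from (A.3) and Markov's inequality for $\Xi^{2r}$. Consequently,
$$\int_{G^c}(|h_0|+|g|)\lesssim\delta^2.$$

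Take $h=\max\{h_0,0\}$. Then $\int h\le1+\int_{G^c}|h_0|\le1+C\delta^2$ and $Kh\ge f+g$. Since $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$,
$$\int_Gf\log\frac f{Kh}\le-\int_Gg+\int_G\frac{g^2}f\le\int_{G^c}|g|+C\delta^2\int_GR^2f\lesssim\delta^2.\qquad\square$$

**Lemma A.3.** *Let $\Lambda=\prod_{i\le s}(\sigma_i/\sqrt{\log n})\,\mathbb Z$ and $V=\Lambda\cap[-2T_n,2T_n]^s$. Then $|V|\asymp\delta^{-1/\beta_{J^c}}(\log n)^{s(1/2+1/\tau)}$, and there is a density $q=\sum_{v\in V}\alpha_v\phi(\cdot;v,\sigma)$ with all $\alpha_v\ge n^{-2}/2$ and*
$$\mathrm{KL}(f,q)\lesssim\delta^2\log n.$$

*Proof.* The count is immediate, and (5.1) gives $|V|\le n$. In one dimension, Poisson summation with spacing $t$ reads
$$t\sum_{v\in t\mathbb Z}\phi(v;u,\varsigma)=1+2\sum_{l\ge1}e^{-2\pi^2l^2\varsigma^2/t^2}\cos(2\pi lu/t).$$
Let $\mathrm{vol}$ be the volume of a cell of $\Lambda$. Multiplying over coordinates, we get
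$$\mathrm{vol}\sum_{v\in\Lambda}\phi(v;u,\varsigma)=1+O(1/n)$$
uniformly in $u\in\mathbb R^s$, for both $\varsigma=\sigma$ and $\varsigma=\sigma/\sqrt2$.

Take $h$ and $G$ from Lemma A.2 and put $\gamma_v=\mathrm{vol}\int\phi(v;u,\sigma)h(u)\,du$. The last display and the identity
$$\phi(x;v,\sigma)\,\phi(v;u,\sigma)=\phi(x;u,\sqrt2\sigma)\,\phi\big(v;\tfrac{x+u}2,\sigma/\sqrt2\big)$$
give
$$\sum_{v\in\Lambda}\gamma_v\le1+C\delta^2,\qquad\sum_{v\in\Lambda}\gamma_v\phi(x;v,\sigma)\ge(1-C/n)\,Kh(x).$$

Delete the points outside $V$ and add $n^{-2}$ to each remaining weight:
$$\tilde q=\sum_{v\in V}(\gamma_v+n^{-2})\,\phi(\cdot;v,\sigma),\qquad\int\tilde q\le1+C\delta^2\le2.$$
Put $\phi_0=\phi(0;0,\sigma)\ge1$ and let $x\in B$. The lattice point nearest to $x$ shows that the addition contributes at least $n^{-2}e^{-s/2}\phi_0$. The deletion removes at most $2\phi_0\exp\{-T_n^2/(2\max_i\sigma_i^2)\}$, which is smaller because $\max_i\sigma_i\le n^{-c}$. Hence
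$$\tilde q\ge(1-C/n)\,Kh\quad\text{and}\quad\tilde q\ge cn^{-2}\qquad\text{on }B.$$

Outside $B$, the component at the origin gives $\tilde q(x)\ge n^{-2}\exp(-n^{1/\beta_{\min}}\|x\|^2)$, because $\delta^2\ge1/n$. Let $q=\tilde q/\int\tilde q$. Since $f$ is bounded,
$$\mathrm{KL}(f,q)\le C\delta^2+\int_Gf\log\frac f{Kh}+C\log n\int_{G^c}f+n^{1/\beta_{\min}}\int_{B^c}\|x\|^2f.$$
By Lemma A.2 and (A.1), the right side is at most $C\delta^2\log n$. $\square$

**Lemma A.4.** *The bound (5.3) holds for every $m$.*

*Proof.* The numerator and denominator of (3.1) are sums of positive terms. Each term is $e^{\omega_j}$ times at most $d$ univariate factors. On $\mathcal E_n$, a factor $Q$ is either $\phi(t;\mu,\sigma)$ with $|t|\le n$, or $\int_A\phi(t;\mu,\sigma)\,dt$ for a cell $A$. With $\xi=(t-\mu)/\sigma$,
$$\partial_\mu\log Q=E\xi/\sigma,\qquad\partial_{\log\sigma}\log Q=E\xi^2-1.$$
Here $E$ is evaluation at $t$ in the first case, and normal expectation conditional on $t\in A$ in the second.

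For a point or a bounded cell, $|\xi|\le2n^{2\zeta}$ on $\Theta_m$. For a half-line, the standardized endpoint $\xi_0$ satisfies the same bound, and integration by parts gives
$$E\xi^2=1+\xi_0E\xi\le1+\tfrac12\xi_0^2+\tfrac12E\xi^2.$$
So $E\xi^2\le2+\xi_0^2$. In all cases, both derivatives are $O(n^{4\zeta})$ on the convex set $\Theta_m$.

Between $\vartheta$ and $\vartheta'$, each term therefore changes by a factor within $\exp(\pm Cn^{4\zeta}\rho_n)$. The same is true of both sums, so $|\log(p_\vartheta/p_{\vartheta'})|\le2Cn^{-4}\le n^{-3}$. $\square$

This completes the proof of Theorem 3.1. The last result is not used in that proof; it explains the role of (4.5).

**Proposition A.5.** *Omit (4.5) from the assumptions.*

*(i) Theorem 5.1 holds with $\epsilon_n=(\tilde\epsilon_n+D_n)(\log n)^{t_J-t_J^\star}$, where $D_n^2=E_0\log(p_0/\bar p_0)$.*

*(ii) There is a fixed data generating process that satisfies the remaining assumptions for every $J$, but at which the posterior contracts at no polynomial rate. It also satisfies NP's numbered Assumptions 6.1–6.7, with their moment conditions read as expectations.*

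*Proof.* (i) The bound $\bar D:=\bar E_0\log(\bar p_0/p^\star)\lesssim\tilde\epsilon_n^2$ in (5.6) did not use (4.5). Also, $E_0\le\eta\bar E_0$ on nonnegative functions.

On $\{\bar p_0>0\}$, put $u=1-\sqrt{p^\star/\bar p_0}$ and write $\log(\bar p_0/p^\star)=2u+v$, where $v\ge0$. We have $\bar E_0(2u|z,w)\ge\bar E_0(u^2|z,w)\ge0$. Hence
$$\bar E_0u^2\le\bar D,\qquad E_0v+\int2u\,\bar p_0\,d\lambda\le\eta\bar D.$$
By Cauchy-Schwarz in $L_2(\lambda)$, and because squared Hellinger distance is at most the divergence,
$$\int2u\,(p_0-\bar p_0)\,d\lambda\le2\,\|\sqrt{p_0}-\sqrt{\bar p_0}\|\;\|u(\sqrt{p_0}+\sqrt{\bar p_0})\|\le4D_n\sqrt{\eta\bar D}.$$
Adding these bounds gives $E_0\log(p_0/p^\star)\lesssim(\tilde\epsilon_n+D_n)^2$, which replaces (5.7). Theorem 5.2 thus holds with $\tilde\epsilon_n+D_n$ in its hypothesis. The rest of Section 5.1 applies to the enlarged $\epsilon_n$ when $\epsilon_n\le1$, and otherwise the claim is trivial.

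(ii) Take $d_y=0$ and $d_x=d_z=d_w=1$, with binary $z$ and all $\beta_i=1/2$. Let $\psi$ be the Beta$(3/2,3/2)$ density, extended by zero. Choose a Lipschitz function $\chi$, symmetric about $1/2$, with $|\chi|\le1/2$, $\int\chi\psi=0$ and $c_1=\int\chi^2\psi>0$. For a measurable function $S$ with values $\pm1$, set
$$f_0=\psi(x)[1+\chi(x)\chi(\tilde z)],\qquad\bar g_0=\psi(\tilde z)\psi(w),\qquad g_0=\bar g_0\,[1+\chi(\tilde z)S(w)].$$

For both choices of $J$, the densities $\bar f_\ell$ are compactly supported and $1/2$-Hölder with a constant envelope. Moreover, $f_0$ is bounded, $g_0\le\frac32\bar g_0$, and $\int_0^1\psi^{-3/2}<\infty$. All the listed assumptions follow. However,
$$p_0(z,w)=\psi(w)/2,\qquad p_0(x|z,w)=\psi(x)[1+c_1\chi(x)S(w)],$$
and $S$ is arbitrary.

Partition $[0,1]$ into blocks of $\psi$-mass $1/(l(l+1))$, $l\ge1$. Split block $l$ into $2^{l+1}$ intervals of equal mass, and let $S$ take independent fair signs on all these intervals. When $n=2^l$, at least half of the intervals in block $l$ contain no observation. Flipping their signs preserves the joint law of $(S,O^n)$ and moves $p_0$ by at least $2cl^{-2}$ in $d_{TV}$.

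Every $p$ is at distance at least $cl^{-2}$ from one of these two versions of $p_0$. Averaged over $S$ and the data, the posterior probability of $\{d_{TV}(p,p_0)\ge cl^{-2}\}$ is therefore at least $1/2$. By dominated convergence, there is a fixed $S$ for which it does not tend to zero in probability. Since $l\asymp\log n$, this excludes every polynomial rate. $\square$
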